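# Meta Learning Meets Bounded Memory

Claude

*Autonomous unpublished manuscript*

## The Price of Learning a Prior

## Abstract

In Online Meta Learning, a learner faces a stream of small tasks and uses the earlier ones to choose a **prior** for the next. Exponential weights over priors competes with the best prior in hindsight, but keeps every dataset. Gradient and variational strategies keep a few vectors, but compete only with a convex upper bound on the loss. Meunier (2020) set out to combine the two, and asked for a regret bound proportional to a task similarity coefficient $S$, up to a remainder sublinear in the number of tasks.

We determine, up to logarithmic factors, how much memory this takes. The setting is Bayesian linear regression with a Gaussian Mean Field prior in dimension $d$, on $T$ tasks of $n$ sparse examples, and $S$ is the loss per task of the best prior. With $M$ bits of memory there is a threshold at $M\approx nd$, the size of $d$ datasets. Below it, the minimax excess loss over the best prior is $nT\min(1,d/M)$, even when that prior is almost perfect. Above it, the minimax excess loss is $d+\min(S,1)\,nTd/M$.

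Both rates are attained by **replaying raw datasets**. The lower bounds hold for every randomised learner, whatever it stores and however long it computes. In the worst case, no variational summary of the past does substantially better than replay, and matching exponential weights requires storing essentially all the data. We also prove that, on short tasks, the non-convex Kullback-Leibler meta objective has minimax regret $T\min(1,\sqrt{d/M})$, again up to logarithms.

## Mathematical Notations and Abbreviations

| Symbol | Meaning |
|---|---|
| $d,\ n,\ T$ | dimension, examples per task, number of tasks |
| $M$ | bits kept from one task to the next |
| $\log,\ \ln$ | binary and natural logarithms |
| $L,\ P$ | $L=\lceil\log(dT)\rceil$ and $P=2^L$ |
| $c,\ C$ | positive universal constants, which may change from line to line |
| $\tilde O,\ \tilde\Omega,\ \tilde\Theta$ | bounds up to powers of $L$ |
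| EWA, VI, ITL | Exponentially Weighted Aggregation, Variational Inference, Independent Task Learning |

# Chapter 1. Introduction

A prior lets a Bayesian learner carry experience from one task to another. In the **Online-Within-Online** setting, both the tasks and their observations arrive sequentially, so the prior has to be learned on the fly. Alquier et al. (2017) do this by running EWA over the meta parameters. Their strategy competes with the loss actually incurred by the best within-task algorithm, but it revisits all past datasets at each update. Denevi et al. (2019) run mirror descent on a convex meta objective, and only need to store the meta parameter.

Meunier (2020) aimed at the guarantees of the first approach at the cost of the second, learning both the mean and the coordinate-wise variances of a Gaussian prior. That thesis leaves two questions. The first is whether one can obtain a "dream" bound of the form $S\cdot f(n,T)+O(n\sqrt T)$, where $S$ vanishes for very similar tasks. The second is whether one can learn with the Kullback-Leibler meta objective although it is not convex.

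When $S$ is the Euclidean spread of the task optima, bounds of this kind are achievable with $O(d)$ stored numbers (Khodak et al., 2019; Meunier and Alquier, 2021). The spread is only a proxy, however: a prior can predict very well on tasks whose optima are far apart. We take for $S$ the quantity that such proxies are designed to control, the loss per task of the best prior. Our main result, Theorem 4.1, shows that the minimax excess loss over that prior is

$$
\begin{cases}
\tilde\Theta\big(nT\min(1,d/M)\big) & \text{if } M\lesssim nd,\\[1mm]
\tilde\Theta\big(d+\min(S,1)\,nTd/M\big) & \text{if } M\gtrsim nd .
\end{cases}
$$

A loss of $O(ST)+\tilde O(d)$ is therefore attainable once the memory holds about $d$ datasets, and not before. Theorem 4.2 answers the second question by giving the corresponding trade-off for the Kullback-Leibler objective.

Memory lower bounds are known for neighbouring problems. In continual learning, Knoblauch et al. (2020) and Chen et al. (2022) prove that memory must grow with the number of tasks. Their learner must remain accurate on tasks that it will never see again. Ours is only evaluated on new tasks, and the hard instances are independent draws from one environment. For a single regression task, the lower bounds of Sharan et al. (2019) and Dagan et al. (2019) stop at about $d^2$ bits, where a sufficient statistic becomes affordable. Our trade-off continues up to the size of the whole stream. Brown et al. (2022) treat natural classification problems with few samples. Peng and Rubinstein (2023) give a trade-off for finitely many experts, which would require an exponential horizon if applied to a grid of priors.

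The lower bounds build on the theory of learning parities with bounded memory (Raz, 2016; Garg et al., 2018). For $D$ unknown bits and labels of bias $\epsilon$, Garg et al. (2021) proved that $\Omega(D^2/\epsilon)$ bits are needed unless the stream is exponentially long. Their conjecture that the truth is $D^2/\epsilon^2$ was recently proved in arXiv:2612.49123 and arXiv:2612.50783, and the former also covers sparse equations. We claim no novelty for this law. We need a variant, with an indistinguishability conclusion and equations that may depend on the state of the learner, and we prove it in full. Our contributions are the two trade-offs for learning priors, the regression tasks behind them, and the matching replay strategy.

## 1.1 Notations for Meta Learning with bounded memory

**Tasks.** A task is a sequence $Z_t=(x_{t,i},y_{t,i})_{i=1}^n$. The learner sees $x_{t,i}$, predicts $\hat y_{t,i}$, then sees $y_{t,i}$. Its cumulative loss is

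$$\widehat{\mathcal C}=\sum_{t=1}^T\sum_{i=1}^n(y_{t,i}-\hat y_{t,i})^2 .$$

To count bits we fix a data format. Labels lie in $\{-1,0,1\}$. Inputs lie in $[-1,1]^d$ and have at most four non-zero entries, all multiples of $1/P$. A dataset then takes $O(nL)$ bits. The example $(0,0)$ is called *blank*. The lower bounds extend to any richer format.

**Within-task algorithm.** The priors are $\pi_\theta=\mathcal N(\mu,\mathrm{Diag}(v))$, with

$$\theta=(\mu,v)\in\Theta=[-P^6,P^6]^d\times[0,P^6]^d .$$

With prior $\pi_\theta$, the prediction is $\langle m^\theta_{t,i},x_{t,i}\rangle$, where

$$m^\theta_{t,i}=\operatorname*{argmin}_{w\in\mathbb R^d}\Big\{\sum_{j<i}(y_{t,j}-\langle w,x_{t,j}\rangle)^2+\sum_{k=1}^d\frac{(w_k-\mu_k)^2}{v_k}\Big\},\tag{1.1}$$

and $v_k=0$ imposes $w_k=\mu_k$. This is the exact posterior mean under unit Gaussian noise. It is also the Gaussian Mean Field VI mean, and the Follow-The-Regularized-Leader iterate for the regulariser of Meunier (2020, Chapter 4). Let $\mathcal C(\theta)$ be the cumulative loss of these predictions. The **similarity coefficient** is

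$$S=\frac1T\min_{\theta\in\Theta}\mathcal C(\theta).$$

**Meta learners.** An **$M$-bit learner** passes one of at most $2^M$ states from each task to the next. Its predictions and its next state are arbitrary functions of its current state, the time, the observed part of the current task, and a random tape independent of the data. Computation and working space within a task are free. The learner need not use a prior or a linear predictor. We study

$$\mathcal E(M,s)=\inf_{M\text{-bit learners}}\ \sup_{Z_1,\dots,Z_T\,:\ S\le s}\ \big\{\mathbb E\,\widehat{\mathcal C}-TS\big\}.\tag{1.2}$$

The usual meta regret is the cumulative loss minus the losses of the best vector for each task. The quantity in (1.2) is thus the meta regret of the learner minus that of the best prior.

## 1.2 Outline

Chapter 2 presents the replay strategy and its regret bound. Chapter 3 proves the streaming lower bound. Chapter 4 turns it into regression tasks and derives the two main theorems. Chapter 5 discusses what remains open.

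# Chapter 2. A Replay Strategy for the Meta task

We first reduce the priors to a finite grid. We then aggregate over this grid, updating only on a random subset of the examples, so that well-predicted tasks need not be stored.

## 2.1 Discretising the priors

On a given example, let $f_\theta$ denote the prediction of (1.1) clipped to $[-1,1]$.

**Lemma 2.1.** *There is a finite set $\mathcal G\subset\Theta$ with $\gamma:=\ln(2|\mathcal G|)\le CdL$ such that, on every task sequence, $\sum_{t,i}(y_{t,i}-f_\theta)^2\le TS+1$ for some $\theta\in\mathcal G$.*

*Proof.* Let $(X,y)$ collect the preceding examples of the task, and put $V=\mathrm{Diag}(v)$ and $\Gamma=I+XVX^\top$. The solution of (1.1) is

$$\mu+VX^\top\Gamma^{-1}(y-X\mu).$$

We have $\|\Gamma^{-1}\|\le1$ and $\partial\Gamma^{-1}=-\Gamma^{-1}(\partial\Gamma)\Gamma^{-1}$, and all other factors have norm at most $P^C$. Each prediction is therefore $P^C$-Lipschitz in $\theta$ for the supremum norm. A grid of mesh $P^{-C'}$ approximates all predictions within $1/(4nT)$. Clipping does not increase the loss, and the loss is $4$-Lipschitz on $[-1,1]$. □

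## 2.2 Meta algorithm

The multiplicative update below is the Prod rule of Cesa-Bianchi et al. (2007). Keeping an example with probability proportional to its residual is the idea of local case-control sampling (Fithian and Hastie, 2014), and is close to prioritised replay (Schaul et al., 2016).

Used alone, this sampling rule would fill the buffer at the rate of the absolute loss, which can be much larger than the squared loss. To prevent this, we add one weight $\omega_\star$ that pulls the prediction towards the nearest label.

> **Algorithm 1: Selective replay**
>
> **Input:** a buffer size $\beta\ge1$.
>
> **Init:** empty buffer, $\omega_\star=1/2$, and $\omega_\theta=1/(2|\mathcal G|)$ for $\theta\in\mathcal G$.
>
> **Loop** over the examples $(x,y)$ of each task:
>
> 1. Set $W=\sum_\theta\omega_\theta$ and $\bar f=\sum_\theta\omega_\theta f_\theta/W$. Let $\kappa\in\{-1,0,1\}$ be nearest to $\bar f$.
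> 2. Predict the point $\hat y$ obtained by moving from $\bar f$ towards $\kappa$ by the distance $\min(|\kappa-\bar f|,\ \omega_\star/W)$.
> 3. Set $g_\theta=f_\theta-\hat y$ and $g_\star=(\hat y-\bar f)W/\omega_\star$. Observe $\delta=y-\hat y$.
> 4. With probability $|\delta|/2$, *mark* the example and multiply each $\omega_a$, $a\in\mathcal G\cup\{\star\}$, by $1+\operatorname{sign}(\delta)\,g_a/4$.
>
> **After each task:** if it contains a mark, add it to the buffer with its marks. If the buffer now holds $\beta$ tasks, empty it and reset the weights.

The weights are never stored, since replaying the buffer recovers them. At most $\beta-1$ tasks are kept between tasks. Algorithm 1 is therefore an $M$-bit learner for

$$\beta=1+\lfloor M/(C_0nL)\rfloor\ \ge\ M/(C_0nL),\tag{2.1}$$

where $C_0$ is a universal constant.

## 2.3 Regret bound

**Theorem 2.1.** *On every task sequence, Algorithm 1 satisfies*

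$$\mathbb E\,\widehat{\mathcal C}\le TS+CdL+CL^2\,\frac{nTd}{M}.\tag{2.2}$$

*If $M\ge CndL^2$, it also satisfies*

$$\mathbb E\,\widehat{\mathcal C}\le TS\Big(1+CL^2\,\frac{nd}{M}\Big)+CdL.\tag{2.3}$$

*Proof.* By construction, $\sum_\theta\omega_\theta g_\theta+\omega_\star g_\star=0$, $|g_\theta|\le2$ and $|g_\star|\le1$. The weights thus stay positive and sum to one. Call the period between two resets an *epoch*. Over an epoch, the net increase of $\ln\omega_\theta$ is at most $\gamma$.

Use $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, together with $|\delta|\le2$. The conditional expected increase of $\ln\omega_\theta$ on one example is at least

$$\frac{|\delta|}2\Big(\frac{\operatorname{sign}(\delta)g_\theta}{4}-\frac{g_\theta^2}{16}\Big)\ \ge\ \frac{2\delta g_\theta-g_\theta^2}{16}\ =\ \frac{(y-\hat y)^2-(y-f_\theta)^2}{16}.$$

Take $\theta$ as in Lemma 2.1 and let $N_{\rm res}$ be the number of resets. Summing gives

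$$\mathbb E\,\widehat{\mathcal C}\le TS+1+16\gamma\,(1+\mathbb E N_{\rm res}).\tag{2.4}$$

Since $N_{\rm res}\le T/\beta$, this proves (2.2).

For (2.3), call a mark *right* if $y=\kappa$ and *wrong* otherwise. At a right mark we have $\hat y\ne\kappa$. Step 2 then used the full distance $\omega_\star/W$, so $g_\star=\operatorname{sign}(\delta)$ and $\omega_\star$ is multiplied by $5/4$. At a wrong mark, $\omega_\star$ is multiplied by at least $3/4$.

An epoch with $n_1$ right and $n_2$ wrong marks therefore satisfies $(5/4)^{n_1}(3/4)^{n_2}\le2$, whence $n_1\le3.2+1.3\,n_2$. A completed epoch has $n_1+n_2\ge\beta$, so $n_2\ge\beta/3$ when $\beta\ge14$.

If $y\neq\kappa$, then $|\delta|\ge1/2$ and the marking probability is at most $\delta^2$. Consequently,

$$\mathbb EN_{\rm res}\le 3\,\mathbb E\,\widehat{\mathcal C}/\beta .$$

The assumption on $M$ gives $\beta\ge96\gamma\ge14$. Solving (2.4) for $\mathbb E\,\widehat{\mathcal C}$ yields

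$$\mathbb E\,\widehat{\mathcal C}\le(1+96\gamma/\beta)(TS+1+16\gamma),$$

which implies (2.3). □

**Conclusion of the chapter.** Inequality (2.3) is a bound of the dream form with a remainder logarithmic in $T$, and the algorithm does not need to know $S$. We show next that both its memory requirement and its factor $1+\tilde O(nd/M)$ are necessary.

# Chapter 3. Learning a Noisy Signal with Bounded Memory

This chapter concerns an abstract stream, and its notations are local. We prove that a small memory cannot distinguish noisy evaluations of a hidden function from pure noise.

Stopping the run when a likelihood ratio becomes large follows Raz (2016) and Garg et al. (2018). Our notion of a remembered sample is a pointwise analogue of the information cost of Braverman et al. (2020).

## 3.1 Setting

Let $\Sigma,\mathcal A,\mathcal U$ be finite sets with $|\mathcal U|\le2^M$. A *machine* starts at a fixed state $U_0\in\mathcal U$ and updates deterministically:

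$$U_t=F_t(U_{t-1},a_t,b_t),\qquad a_t\in\mathcal A,\quad b_t\in\{\pm1\}.$$

Each state $u$ comes with a function $\chi_u:\mathcal A\times\Sigma\to\{\pm1\}$.

Draw independently a uniform secret $\sigma\in\Sigma$, uniform elements $a_t$, signs $\zeta_t$ of mean $\epsilon\in(0,1]$, and uniform signs $b'_t$. The **planted run** uses $b_t=\zeta_t\chi_{U_{t-1}}(a_t,\sigma)$. The **null run** uses $b_t=b'_t$.

**Assumption 1.** There are $k\le h$ such that, for all $u\in\mathcal U$ and $f:\Sigma\to\mathbb R_+$,

$$\mathbb E_a\big|\mathbb E_\sigma f(\sigma)\chi_u(a,\sigma)\big|\le2^{-k}\|f\|_1+2^{-h}\|f\|_\infty,\qquad\text{where }\|f\|_1=\mathbb E_\sigma f .$$

**Theorem 3.1.** *There is a universal $c_0>0$ such that the following holds. Suppose that Assumption 1 holds, that $N\ge2$, and that*

$$\log^2N\le c_0k,\qquad M\le\frac{c_0kh}{\epsilon^2\log N}.$$

*Then, for every $t\le N$, the laws of $(U_{t-1},a_t,b_t)$ in the planted and null runs are within $1/N$ in total variation.*

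For the proof, set

$$j=2\lceil\log N\rceil,\quad K=2^{h/(8j)},\quad W=2^{k/4},\quad\lambda=\frac h{64j},\quad m=\lfloor\lambda/\epsilon^2\rfloor .$$

For $c_0$ small enough, the hypotheses imply

$$
\begin{gathered}
m\ge16,\qquad M\le km/16,\qquad(2N)^j\le2^{k/8},\qquad(2K)^{j+2}\le2^{h/2},\\
3(j/\lambda)^{j/2}\le N^{-6},\qquad K\ge N^{20},\qquad NWK^2\le2^h,\qquad e^{2\lambda}\le\sqrt K .
\end{gathered}\tag{3.1}
$$

We use these inequalities without further mention.

Let $p^\sigma_{r,t}(u,u')$ and $q_{r,t}(u,u')$ be the transition probabilities from time $r$ to time $t$ in the planted run given $\sigma$ and in the null run. Call $(u,u',\sigma)$ **excessive for $(r,t)$** if

$$p^\sigma_{r,t}(u,u')>Kq_{r,t}(u,u').$$

Let $A_t$ be the event that $(U_r,U_{r'},\sigma)$ is not excessive for $(r,r')$ for any $0\le r<r'\le t$. The events $A_0$ and $A_{-1}$ are sure.

The **stopped run** uses the planted label at time $t$ if $A_{t-1}$ holds, and $b'_t$ otherwise. It coincides with the planted run on $A_N$. Below, $\mathbb P$ and $\mathbb E$ refer to the stopped run.

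## 3.2 A few snapshots look like noise

The *snapshot* at time $t$ is $(U_{t-1},a_t,b_t,\zeta_t)$.

**Lemma 3.1.** *Let $\phi$, with $|\phi|\le1$, be a function of the snapshots at no more than $j+1$ fixed times in $\{1,\dots,N\}$. Its expectations in the stopped and null runs differ by at most $2^{-k/4}$.*

*Proof.* Let hybrid $t$ follow the stopped run through time $t$ and use null labels afterwards. We compare hybrids $t$ and $t-1$.

Let $Y$ list $U_{t-1}$ and the selected snapshots at times before $t$. After integrating out later times, $\phi$ becomes the same function of $(Y,a_t,b_t,\zeta_t)$ in both hybrids, still bounded by one.

The two hybrids differ only on $A_{t-1}$. There, the conditional density of $(a_t,b_t,\zeta_t)$ relative to the null run is $1+b\zeta\chi_{U_{t-1}}(a,\sigma)$. Put

$$f_y(\sigma)=\mathbb P(A_{t-1},Y=y\mid\sigma).$$

By Assumption 1, the two expectations differ by at most

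$$\sum_y\big(2^{-k}\|f_y\|_1+2^{-h}\|f_y\|_\infty\big).$$

On $A_{t-1}$, the run has been planted so far. Given $\sigma$, the planted probability of $Y=y$ is a product of at most $j+2$ transition probabilities and at most $j+1$ probabilities of triples $(a,b,\zeta)$. Each triple has at most twice its null probability. If $f_y(\sigma)>0$, each transition has at most $K$ times its null probability. Hence

$$\|f_y\|_\infty\le(2K)^{j+2}\,\mathbb P_{\rm null}(Y=y).$$

Also $\sum_y\|f_y\|_1\le1$. Summing over the $N$ hybrids gives $N(2^{-k}+2^{-h/2})\le2^{-k/4}$. □

## 3.3 Remembered samples carry typical noise

Fix a time $\tau\le N$ and a target state $z$. For $t\le\tau$, define

$$R^z_t(u)=\big\{(a,b):\ q_{t,\tau}(F_t(u,a,b),z)>Wq_{t-1,\tau}(u,z)\big\},$$

and let $I^z_t$ be the indicator of $(a_t,b_t)\in R^z_t(U_{t-1})$. We say that sample $t$ is **remembered at time $\tau$** if $I_t:=I_t^{U_\tau}$ equals one. The dependence on $\tau$ is left implicit.

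**Lemma 3.2.** *With probability at least $1-1/(4N)$ in the stopped run,*

$$\epsilon\sum_{r<t\le\tau}I_t\zeta_t\le2\lambda\qquad\text{for all }0\le r<\tau\le N.\tag{3.2}$$

*Proof.* By Markov's inequality, $R^z_t(u)$ has uniform measure at most $1/W$. In the stopped and null runs, the conditional probability of $I_t^z=1$ given the past is thus at most $2/W$. A union bound over $z$ and over sets of $m$ times shows that, in both runs, the event $\sum_{t\le\tau}I_t\ge m$ has probability at most

$$2^M(2N/W)^m\le2^{-km/16}\le2^{-k}.\tag{3.3}$$

Let $X=\sum_{r<t\le\tau}I_t(\zeta_t-\epsilon)$. In the null run, the $\zeta_t$ are independent of all the $I_t$. Given that at most $m$ of the $I_t$ are non-zero, Hoeffding's inequality bounds the probability of $|X|>x$ by $2e^{-x^2/(2m)}$. Integrating this tail,

$$\mathbb E_{\rm null}X^j\le2(jm)^{j/2}+(2N)^j2^{-k}.$$

Expand $X^j$ into at most $N^j$ products. Each is bounded by $2^j$ and depends on at most $j+1$ snapshots, because the snapshot at $\tau$ determines $U_\tau$. By Lemma 3.1,

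$$\mathbb EX^j\le2(jm)^{j/2}+(2N)^j(2^{-k}+2^{-k/4})\le3(jm)^{j/2}.$$

Since $j$ is even and $\epsilon^2m\le\lambda$,

$$\mathbb P(\epsilon X>\lambda)\le3(j/\lambda)^{j/2}\le N^{-6}.$$

The left-hand side of (3.2) equals $\epsilon X+\epsilon^2\sum_{r<t\le\tau}I_t$. By (3.3) and a union bound, (3.2) fails with probability at most $N^{-4}+N2^{-k}\le1/(4N)$. □

## 3.4 Other samples have little effect

**Lemma 3.3.** *Fix $0\le r<\tau\le N$. The probability that $A_{\tau-1}$ and (3.2) hold while $(U_r,U_\tau,\sigma)$ is excessive for $(r,\tau)$ is at most $6/\sqrt K$.*

*Proof.* For each target $z$, let $B_z$ be the event that $(U_r,z,\sigma)$ is excessive for $(r,\tau)$. We introduce weights that cancel the likelihood ratios of the remembered samples:

$$\omega^z_r=1,\qquad\omega^z_t=\min\big\{1,\ \omega^z_{t-1}(1+\epsilon\zeta_t)^{-I^z_t}\big\}.$$

They are well defined for $\epsilon=1$ too, since then $\zeta_t=1$. For $r\le t\le\tau$, put

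$$\Psi_t=\sum_z\mathbb E\big[\mathbf 1_{A_{t-1}}\mathbf 1_{B_z}\,\omega^z_t\,q_{t,\tau}(U_t,z)\big].$$

On $B_z$ we have $q_{r,\tau}(U_r,z)\le p^\sigma_{r,\tau}(U_r,z)/K$, so $\Psi_r\le1/K$.

For $t>r$, let

$$f_{u,z}(\sigma)=\mathbb E\big[\mathbf 1_{A_{t-1}}\mathbf 1_{B_z}\,\omega^z_{t-1}\mathbf 1_{U_{t-1}=u}\mid\sigma\big].$$

The definition of $A_{t-1}$ and the inclusion $A_{t-1}\subset A_{t-2}$ give

$$\|f_{u,z}\|_\infty\le Kq_{0,t-1}(U_0,u),\qquad\sum_{u,z}q_{t-1,\tau}(u,z)\|f_{u,z}\|_1\le\Psi_{t-1}.$$

On $A_{t-1}\cap\{U_{t-1}=u\}$, the pair $(a_t,b_t)$ has conditional density $1+\epsilon b\chi_u(a,\sigma)$ with respect to the uniform law. At the observed pair, this density equals $1+\epsilon\zeta_t$, so the weight cancels it on $R^z_t(u)$. With $(a,b)$ uniform, we obtain

$$\Psi_t\le\sum_{u,z}\mathbb E_\sigma\mathbb E_{a,b}\Big[f_{u,z}(\sigma)\,q_{t,\tau}(F_t(u,a,b),z)\big(1+\epsilon b\chi_u(a,\sigma)\mathbf 1_{(a,b)\notin R^z_t(u)}\big)\Big].$$

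The transition probability in this expression has mean $q_{t-1,\tau}(u,z)$, and outside $R_t^z(u)$ it is at most $W$ times this mean. Assumption 1 now gives

$$
\begin{aligned}
\Psi_t&\le\sum_{u,z}q_{t-1,\tau}(u,z)\Big[(1+W2^{-k})\|f_{u,z}\|_1+W2^{-h}\|f_{u,z}\|_\infty\Big]\\
&\le(1+W2^{-k})\Psi_{t-1}+WK2^{-h}.
\end{aligned}
$$

Since $NW2^{-k}\le1$, it follows that $\Psi_\tau\le e\,(1/K+NWK2^{-h})\le6/K$.

At time $\tau$, only $z=U_\tau$ contributes to $\Psi_\tau$. Under (3.2),

$$\omega_\tau^{U_\tau}=\min_{r\le r'\le\tau}\ \prod_{r'<t\le\tau}(1+\epsilon\zeta_t)^{-I_t}\ge e^{-2\lambda}\ge K^{-1/2}.$$

The probability in the statement is thus at most $\sqrt K\,\Psi_\tau$. □

*Proof of Theorem 3.1.* If $A_N$ fails, consider the first $\tau$ at which $A_\tau$ fails. Lemmas 3.2 and 3.3 give

$$\mathbb P(A_N^c)\le\frac1{4N}+\frac{6N^2}{\sqrt K}\le\frac1{2N}.$$

The planted and stopped runs are therefore within $1/(2N)$ in total variation. By Lemma 3.1, a single snapshot of the stopped run is within $2^{-k/4}\le1/(2N)$ of its null law. □

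**Conclusion of the chapter.** Under Assumption 1, a machine with fewer than about $kh/\epsilon^2$ bits cannot predict the next label. It remains to build tasks on which a Gaussian prior can.

# Chapter 4. Lower Bounds in the Gaussian Mean Field setting

We hide a secret in the prior variances and arrange the examples so that Bayesian updating multiplies several of its signs.

## 4.1 Setting

Assume $CL^2\le n\le d/C$. Fix a bias $\epsilon\in(0,1]$ and an integer $\Lambda$ with $C_1L^2\le\Lambda\le n-1$. Here $C_1$ is a large universal constant, and $C$ is chosen after it. Put

$$H=\Big\lfloor\frac{d-1}{4\Lambda}\Big\rfloor,\qquad D=\Lambda H,\qquad g=\Big\lfloor\frac n{\Lambda+1}\Big\rfloor .$$

Then $D\ge d/8$ and $H\ge\max(g,20)$.

Reserve one coordinate, with basis vector $\mathbf e_0$. From the others, form $\Lambda$ blocks of $2H$ *pairs* of coordinates. Pair $i$ has basis vectors $\mathbf e_{i,+},\mathbf e_{i,-}$ and a uniform secret sign $\sigma_i$. Define

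$$p_i=\mathbf e_{i,+}+\mathbf e_{i,-},\qquad r_i=\mathbf e_{i,+}-\mathbf e_{i,-}.$$

A **chain** is generated as follows. Draw $a$ uniformly in $\{1,\dots,H\}^\Lambda$. Let $i_l$ be the $a_l$-th pair of block $l$ among those not yet used in the current task. Put

$$\chi=\prod_{l=1}^\Lambda\sigma_{i_l},\qquad b=\zeta\chi,$$

where $\zeta$ is an independent sign of mean $\epsilon$. With the convention $r_{i_0}=\mathbf e_0$, the chain consists of $\Lambda$ *links* followed by one *query*:

$$\Big(\frac{p_{i_l}-r_{i_{l-1}}}{P},\ 0\Big)\quad(l=1,\dots,\Lambda),\qquad\text{then}\qquad(r_{i_\Lambda},\ b).\tag{4.1}$$

A **hard task** consists of $g$ chains, padded with blank examples. Given $\sigma$, hard tasks are independent and identically distributed. Each is fitted exactly by the sum of $b\,r_{i_\Lambda}/2$ over its chains. On these tasks, cumulative loss and meta regret therefore coincide.

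## 4.2 Within-task algorithm

Define $\theta^\sigma$ as follows. Its mean is $\epsilon\,\mathbf e_0$. The coordinates $(i,\sigma_i)$ have variance $P^6$, and all others have variance zero.

**Proposition 4.1.** *On at most $T$ hard tasks containing $G$ chains in total,*

$$\mathbb E\,\mathcal C(\theta^\sigma)\le G(1-\epsilon^2)+4/P .$$

*The loss on each chain is at most $5$. If $\epsilon=1$, then $\mathcal C(\theta^\sigma)\le4/P$ surely.*

*Proof.* Different chains of a task use disjoint free coordinates, so (1.1) separates over chains. For $w$ in the support of the prior, set

$$u_0=\epsilon,\qquad u_l=\sigma_{i_1}\cdots\sigma_{i_{l-1}}\,w_{(i_l,\sigma_{i_l})}.$$

Then

$$\langle w,p_{i_l}-r_{i_{l-1}}\rangle=\pm(u_l-u_{l-1}),\qquad\langle w,r_{i_\Lambda}\rangle=\chi u_\Lambda.\tag{4.2}$$

After $l$ links, the posterior mean minimises

$$P^{-2}\sum_{k=1}^l(u_k-u_{k-1})^2+P^{-6}\sum_{k=1}^\Lambda u_k^2 .$$

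The minimiser is deterministic and has $u_k=0$ for $k>l$. Taking $u_1=\dots=u_l=\epsilon$ shows that the minimum is at most $\Lambda P^{-6}$. By the Cauchy-Schwarz inequality,

$$(u_l-\epsilon)^2\le\Lambda^2P^{-4}\le P^{-2}.$$

Each link thus costs at most $4P^{-2}$. The query costs $(\zeta-u_\Lambda)^2$, which is at most $(2+1/P)^2$ and has mean $1-\epsilon^2+(u_\Lambda-\epsilon)^2$. If $\epsilon=1$, this cost is deterministic. Summing and using $nT\le P$ proves all three claims. □

**Remark (learning step sizes).** Replace (1.1) by gradient descent started at $\mu$, with coordinate-wise steps $v$:

$$m\leftarrow m-(\langle m,x\rangle-y)\,v\odot x .$$

Take $\mu=\epsilon\,\mathbf e_0$, step $P^2$ on the coordinates $(i,\sigma_i)$, and step zero elsewhere. Link $l$ then sets $u_l=\epsilon$ exactly, at cost $\epsilon^2P^{-2}$. Proposition 4.1, and hence the lower bounds of Theorem 4.1, also hold for learning a starting point and per-coordinate step sizes.

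## 4.3 Meta algorithm

**Proposition 4.2.** *There is a universal $c_1>0$ such that, if*

$$M\le\frac{c_1\Lambda d}{\epsilon^2L},\tag{4.3}$$

*then every $M$-bit learner has expected loss at least $1-4P^{-4}$ on each query. The expectation includes the draw of $\sigma$.*

*Proof.* Fix the random tape. Consider the machine that reads one sample $(a,b)$ per chain. It stores the learner's state at the start of the current task, together with the samples of that task. This takes at most $M+2nL$ bits, and the state determines which pairs are unused.

We check Assumption 1. Fix a state. For independent secrets $\sigma,\sigma'$, let $\rho_l$ be the average of $\sigma_i\sigma'_i$ over the first $H$ unused pairs of block $l$. Then

$$\mathbb E_a\big(\mathbb E_\sigma f\chi\big)^2=\mathbb E_{\sigma,\sigma'}\Big[f(\sigma)f(\sigma')\prod_{l=1}^\Lambda\rho_l\Big].$$

If $\sum_l|\rho_l|\le\Lambda/2$, the inequality of arithmetic and geometric means gives $|\prod_l\rho_l|\le2^{-\Lambda}$. By Hoeffding's inequality and a union bound over the signs of the $\rho_l$, the opposite event has probability at most $2^\Lambda e^{-D/8}$. This is at most $2^{-D/8}$ because $H\ge20$. Therefore

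$$\mathbb E_a\big(\mathbb E_\sigma f\chi\big)^2\le2^{-\Lambda}\|f\|_1^2+2^{-D/8}\|f\|_\infty^2,$$

and Assumption 1 holds with $k=\Lambda/2$ and $h=D/16$.

Take $N=P^4$. For $C_1$ large and $c_1$ small, (4.3) implies the hypotheses of Theorem 3.1 for memory $M+2nL$. We may clip the learner's predictions to $[-1,1]$. Its loss on a query is then a function of $(U_{t-1},a_t,b_t)$ with values in $[0,4]$. In the null run, the label is a uniform sign independent of the prediction, so the mean loss is at least one. Theorem 3.1 concludes. □

## 4.4 Regret Bound

**Theorem 4.1 (The price of learning a prior).** *There are universal constants $c,C$ such that the following holds for $CL^2\le n\le d/C$, $1\le M\le nT$ and $s\ge1/T$.*

*(i) If $M\le c\,nd/L$, then*

$$c\,nT\min\Big(\frac1{L^2},\frac d{ML}\Big)\ \le\ \mathcal E(M,s)\ \le\ nT\min\Big(1,\frac{CdL^2}M\Big).$$

*(ii) If $M\ge CndL^2$, then*

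$$c\Big(d+\min(s,1)\frac{nTd}{ML}\Big)\ \le\ \mathcal E(M,s)\ \le\ C\Big(dL+\min(s,1)\frac{nTdL^2}M\Big).$$

*Proof.* The upper bounds follow from Theorem 2.1 and from the learner that always predicts zero.

For the lower bounds, Propositions 4.1 and 4.2 show that, under (4.3),

$$\mathbb E\big[\widehat{\mathcal C}-TS\big]\ge G\epsilon^2-5/P.\tag{4.4}$$

If every generated sequence has $S\le s$, this average is a lower bound on $\mathcal E(M,s)$.

For (i), use $T$ hard tasks with

$$\epsilon=1,\qquad\Lambda=\Big\lceil\max\Big(C_1L^2,\frac{ML}{c_1d}\Big)\Big\rceil\le n-1.$$

Every sequence has $TS\le4/P\le1$, and $G=gT\ge nT/(4\Lambda)$. Inequality (4.4) gives the claim.

For (ii), take $\Lambda=n-1$ and $\epsilon^2=c_1\Lambda d/(ML)\le1$, so that each hard task is a single chain. Use $G=\lfloor\min(s,1)T/5\rfloor$ hard tasks followed by blank tasks. Then $S\le s$ surely, and (4.4) gives

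$$\mathcal E(M,s)\ge c\min(s,1)\frac{nTd}{ML}-2.$$

Finally, $nd\le M\le nT$ implies $T\ge d$. Present each of the $d$ basis vectors once with an independent uniform sign as its label, and leave all other examples blank. A point prior has zero loss, while every learner has expected loss at least $d$. Hence $\mathcal E(M,s)\ge d$. Averaging the last two bounds proves (ii). □

**Comments on the bound.** Below the threshold, there are environments in which the best prior loses at most $1$ over the whole stream, while the learner loses almost $1$ on every query. ITL with the zero predictor loses exactly $1$ per query. Meta Learning then brings no benefit, although the tasks are as similar as one could wish.

Above the threshold, the dream bound holds. For $S\le1$, the best coefficient of $ST$ is $1+\tilde\Theta(nd/M)$. If one asks for coefficient exactly one, with the remainder $n\sqrt T$ proposed by Meunier (2020), the memory required is $\tilde\Theta(d\sqrt T)$, provided $d\sqrt T\le nT$. If one asks for the remainder $\tilde O(d)$ available with unlimited memory, it is $\tilde\Theta(nT)$, the size of all the datasets.

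The variances are responsible for this cost. When they are fixed, (1.1) is affine in $\mu$. Learning the mean is then an online linear regression, for which $O(d^2)$ stored numbers give logarithmic regret (Vovk, 2001; Azoury and Warmuth, 2001).

## 4.5 The Kullback-Leibler meta objective

We turn to the second question. Let $\mathcal Q$ be either the set of all distributions or the Gaussian Mean Field family, and define

$$\mathcal L_Z(\theta)=\min_{q\in\mathcal Q}\Big\{\frac12\sum_{i=1}^n\mathbb E_{w\sim q}(y_i-\langle w,x_i\rangle)^2+KL(q,\pi_\theta)\Big\}.$$

Up to a constant, this is the negative log marginal likelihood in the first case, and the negative evidence lower bound in the second. With $\Gamma=I+X\mathrm{Diag}(v)X^\top$, the standard Gaussian computation gives

$$2\mathcal L_Z(\theta)=(y-X\mu)^\top\Gamma^{-1}(y-X\mu)+\mathrm{pen}(v),\tag{4.5}$$

where $\mathrm{pen}(v)$ is respectively $\ln\det\Gamma$ or $\sum_k\ln(1+v_k\|X_{\cdot k}\|^2)$. The first term is convex in $v$ and the second is concave (see Wipf and Nagarajan, 2008).

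Here the learner must choose a prior $\theta_t\in\Theta_1=[-1,1]^d\times[0,1]^d$, possibly at random, before task $t$. Let $\mathcal E_{KL}(M)$ be the minimax value, over $M$-bit learners and task sequences, of

$$\mathbb E\sum_{t=1}^T\mathcal L_{Z_t}(\theta_t)-\min_{\theta\in\Theta_1}\sum_{t=1}^T\mathcal L_{Z_t}(\theta).$$

**Theorem 4.2.** *Let $CL^6\le n\le d/C$ and $1\le M\le nT$. For both choices of $\mathcal Q$,*

$$\frac c{L^8}\,T\min\big(1,\sqrt{d/M}\big)\ \le\ \mathcal E_{KL}(M)\ \le\ Cn^{3/2}L\;T\min\big(1,\sqrt{d/M}\big).$$

*The lower bound uses independent and identically distributed tasks with all entries in $\{-1,0,1\}$.*

*Proof. Upper bound.* On $\Theta_1$, formula (4.5) shows that $\mathcal L_Z$ lies in $[0,15n]$ and is $P^C$-Lipschitz. Draw $\theta_t$ by EWA on a grid of log-cardinality $O(dL)$, as in Alquier et al. (2017). Restart every $\beta$ tasks, with $\beta$ as in (2.1), and store the current block.

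For losses in $[0,B]$, EWA over a finite set $\mathcal G$ has expected regret at most $B\sqrt{\beta\ln|\mathcal G|/2}$ in $\beta$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The total regret is thus at most $CnT\sqrt{dL/\beta}$. It is also at most $15nT$, and the upper bound follows.

*Construction for the lower bound.* Set

$$\Lambda=\lceil C_1L^2\rceil,\quad\epsilon^2=\min(1,d/M),\quad R=16\Lambda^2,\quad\eta=\frac1{128\Lambda^2},\quad\rho=\frac\eta{18\Lambda R}.$$

Condition (4.3) holds if $C_1\ge1/c_1$, which we may assume. We use only the first $H$ pairs of each block, $D$ pairs in all. For each task, draw $(a,b)$ as in Section 4.1 and an independent uniform sign $\xi$.

- With probability $1-\rho$, the task is an *anchor*. It is one of $(p_i,\xi)$, $(\mathbf e_{i,+},0)$, $(\mathbf e_{i,-},0)$, with the pair $i$ and the choice among the three both uniform.
- With probability $\rho$, it is a *path*. Its rows, numbered $0,\dots,\Lambda$, are $(p_{i_1},\xi)$, then $(p_{i_{l+1}}-r_{i_l},0)$ for $1\le l<\Lambda$, then $(r_{i_\Lambda},\xi b)$.

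Every example is repeated $R$ times, and the task is padded with blanks. This fits because $n\ge R(\Lambda+1)$.

Repetition amounts to multiplying inputs and labels by $\sqrt R$. From now on, $(X,y)$ denotes the unrepeated data, $\nu=Rv$, and $\Gamma=I+X\mathrm{Diag}(\nu)X^\top$. Then

$$2\mathcal L_Z=R\,(y-X\mu)^\top\Gamma^{-1}(y-X\mu)+\mathrm{pen}(\nu).$$

Let $F_\sigma$ be the expectation of $2\mathcal L_Z$ given $\sigma$. Let $F_0$ be its expectation when $b$ is replaced by a uniform sign.

*Shape of a minimiser of $F_0$.* Labels are symmetric given $X$, so $F_0$ has a minimiser with $\mu=0$. Fix one. For a pair with scaled variances $(\nu_+,\nu_-)$, put $z=1+\nu_++\nu_-$. The three anchors of this pair contribute in total

$$A(\nu_+,\nu_-)=\frac Rz+2\ln z+\iota\ln\Big(1+\frac{\nu_+\nu_-}z\Big),$$

with $\iota=1$ for exact inference and $\iota=2$ for Mean Field inference. The minimum $A^*$ is attained at $(R/2-1,0)$.

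Replace one pair of our minimiser by $(R/2-1,0)$. The anchor part of $F_0$ decreases by $(1-\rho)(A-A^*)/(3D)$. A path contains this pair with probability $\Lambda/D$. On such a path, the quadratic term lies in $[0,2R]$, and the penalty rises by at most $R$ because the columns have squared norm at most $2$. Optimality therefore implies

$$A-A^*\le\frac{9\rho\Lambda R}{1-\rho}\le\eta.$$

If $z\le R/4$, then $A-A^*\ge2(1-\ln2)>\eta$. Hence $z\ge R/4$. We also get $\nu_+\nu_-\le2\eta z$. Since $\max(\nu_+,\nu_-)\ge z/4$, every pair satisfies

$$\max(\nu_+,\nu_-)\ge\Lambda^2,\qquad\min(\nu_+,\nu_-)\le8\eta.\tag{4.6}$$

*Symmetry.* On a path, $\Gamma$ is tridiagonal, with off-diagonal entries $\pm(\nu_{i_l,+}-\nu_{i_l,-})$. Swapping the two variances of a pair conjugates $\Gamma$ by a diagonal matrix of signs. This preserves both penalties and the diagonal of $\Gamma^{-1}$. Since $A$ is symmetric, it preserves $F_0$.

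For each $\sigma$, there is thus a minimiser $\bar\theta^\sigma$ of $F_0$ that satisfies (4.6) with its large variances on the coordinates $(i,\sigma_i)$. As $\mathbb E[b\mid a,\sigma]=\epsilon\chi$,

$$F_\sigma(\bar\theta^\sigma)=\min F_0+2\rho R\epsilon\ \mathbb E_a\big[\chi\,(\Gamma^{-1})_{0\Lambda}\big].\tag{4.7}$$

*Advantage of the aligned prior.* Let $\Gamma'$ be obtained by setting the small variances to zero. Both $\Gamma$ and $\Gamma'$ dominate $I$, so

$$\|\Gamma^{-1}-\Gamma'^{-1}\|\le\|\Gamma-\Gamma'\|\le16\Lambda\eta=\frac1{8\Lambda}.$$

Let $Q_0$ be the $\Lambda\times\Lambda$ tridiagonal matrix with diagonal entries $2$ and off-diagonal entries $-1$. Let $Q=Q_0+\mathrm{Diag}(1/\nu_{i_l,\sigma_{i_l}})$. The change of signs (4.2) and the Woodbury identity give

$$\chi\,(\Gamma'^{-1})_{0\Lambda}=-(Q^{-1})_{1\Lambda}=-1/\det Q.$$

We have $\det Q_0=\Lambda+1$ and $\operatorname{tr}Q_0^{-1}=\Lambda(\Lambda+2)/6$. By (4.6),

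$$\det Q\le(\Lambda+1)\exp\big(\operatorname{tr}Q_0^{-1}/\Lambda^2\big)\le4\Lambda.$$

Thus $\chi(\Gamma^{-1})_{0\Lambda}\le-1/(8\Lambda)$, and (4.7) yields

$$F_\sigma(\bar\theta^\sigma)\le\min F_0-c\,\epsilon\,\Lambda^{-4}.\tag{4.8}$$

*The learner has no advantage.* Fix the learner's tape and all the randomness of the construction other than $\sigma$ and the samples $(a,b)$. The learner is then a machine reading one sample per task. Theorem 3.1 applies with $N=P^4$, as in Proposition 4.2.

Now average over the fixed randomness. In the null run, $\theta_t$ is independent of $Z_t$, so $2\mathcal L_{Z_t}(\theta_t)$ has mean at least $\min F_0$. In the planted run, its mean is therefore at least $\min F_0-30nP^{-4}$. Comparing with (4.8) and summing over $t$,

$$2\,\mathcal E_{KL}(M)\ge cT\epsilon\Lambda^{-4}-30P^{-3}.$$

Since $T\epsilon\ge1$ and $P\ge CL^6$, the second term is at most half of the first. □

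**Comment on the bound.** When $n$ is polylogarithmic, the two sides agree up to powers of $L$. The rate $\tilde O(\sqrt{dT})$ of EWA on this objective then requires $\tilde\Omega(T)$ bits. With $\tilde O(d)$ bits, the regret is $\tilde\Omega(T)$. This holds for every update rule, so no reparametrisation or natural gradient step can make up for the lack of convexity.

# Chapter 5. Conclusion

Storing past datasets is unavoidable for a meta learner that must match the best Gaussian Mean Field prior. A buffer of about $d$ datasets is necessary and sufficient to come within a constant factor of its loss. Beyond that size, the excess loss decreases in inverse proportion to the memory, and selective replay is optimal up to logarithms.

Several questions remain. Our bounds match for sparse inputs and horizons up to $2^{c\sqrt n}$. For dense inputs the lower bounds still hold, but replay uses up to $d$ times more bits. The refinement (2.3) uses the discreteness of the labels, whereas (2.2) does not. Algorithm 1 takes time exponential in $d$, and we have not addressed running time. Theorem 4.2 concerns learners that output one prior per task, and we do not know the trade-off for arbitrary probabilistic forecasts. Finally, the hard tasks are not generated by the Gaussian model itself. This is allowed in online learning, but it leaves open how the required memory depends on the degree of misspecification.
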